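\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\rd}{\mathrm{D}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\qf}{qf}

\begin{document}

\title{A Riemannian Newton Dogleg Method with Margins for the Symmetric
Nonnegative Inverse Eigenvalue Problem: Finite Termination from Every
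Starting Point under Strict Perron Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative construction of a symmetric nonnegative matrix with
eigenvalues $\la_1\ge\dots\ge\la_n$. The Riemannian dogleg method of Zhao,
Yao, Bai and Jin converges quadratically to a solution provided that it does
not break down and has an accumulation point with surjective differential.
We add an adaptive positive margin and a projection step to their method.
The new method cannot break down. If $\la_1>\sum_{i\ge2}|\la_i|$, it reaches
an exact solution from every starting point. With the default initial margin,
the number of iterations is polynomial in $n$ and in the reciprocal of the
relative slack in this inequality. For a general spectrum, an infinite run
can accumulate only at matrices that admit a nonnegative multiplier, a
stronger degeneracy than the failure of surjectivity. For fixed
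$\la_2,\dots,\la_n$ and all but finitely many $\la_1$, every run whose
residual becomes small enough terminates. We also show that the original
merit function has no spurious local minimizer if
$\la_1\ge\sum_{i\ge2}|\la_i|$, and that the constant $1$ in this condition
cannot be lowered, already for $n=6$.
\end{abstract}

{\bf Keywords.} Symmetric nonnegative inverse eigenvalue problem, Riemannian
dogleg method, finite termination, Perron vector, spurious local minimizer.

\vspace{2mm}
{\bf AMS subject classifications.} 15A18, 15B48, 65F18, 65K10.

\section{Introduction}

A real matrix is called nonnegative if it has no negative entry, and positive
if every entry is positive. Which lists of numbers are spectra of nonnegative
matrices is an old open question; see \cite{CG05,JMPP} for surveys. Here we
call a real list \emph{realizable} if it is the spectrum of a symmetric
nonnegative matrix, and we consider the corresponding computational problem.

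\medskip
{\bf SNIEP.} {\em For a realizable list $\bla=(\la_1,\dots,\la_n)$, compute a
symmetric nonnegative matrix with spectrum $\bla$.}
\medskip

Direct constructions are available for special lists \cite{F74,S83}. General
lists are treated by iterative methods, among them isospectral flows
\cite{CD91}, the alternating projections of Orsi \cite{O06}, and Riemannian
Newton methods \cite{ZBJ18,ZYBJ}. Zhao, Yao, Bai and Jin \cite{ZYBJ} write the
SNIEP as the underdetermined equation
\begin{equation}\label{eq:phi}
\Phi(S,Q):=S\odot S-Q\La Q^T=0,\qquad \La:=\diag(\bla),
\end{equation}
with $S$ symmetric and $Q$ orthogonal, and apply an inexact Newton dogleg
method. Their convergence theory \cite[Theorems 3.10, 3.14 and 3.16]{ZYBJ}
says the following. If the method does not break down, then its accumulation
points are stationary for $f:=\frac12\|\Phi\|_F^2$. If, moreover, there is an
accumulation point at which $\rd\Phi$ is surjective, then the iterates
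converge to a solution, and full steps give a quadratic rate. These
hypotheses concern the run, so they cannot be checked from $\bla$.

For general nonlinear equations, surjectivity has been relaxed to a local
error bound, in Euclidean spaces \cite{YF01,FY05} and, by Adachi, Okuno and
Takeda \cite{AOT}, on manifolds. For equation \eqref{eq:phi} this gains
nothing, because the two conditions are equivalent
(Proposition~\ref{prop:eb}). Further local results hold under H\"older error
bounds \cite{AAFV,SRA}, under transversality conditions \cite{LLM09,ZC26},
and for semialgebraic sets \cite{DIL15}. They describe the iterates near a
solution and do not ensure that such a neighborhood is reached. We know of no
result for the iterative SNIEP methods above that guarantees convergence to a
solution from an arbitrary starting point.

In this paper we modify the method of \cite{ZYBJ}. We aim at a matrix whose
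entries are at least $\tau>0$, follow each dogleg step by one projection step,
and halve the margin $\tau$ when progress is too slow. The resulting
Algorithm~\ref{alg} is always well defined, and it keeps a quadratic local
rate under surjectivity (Theorem~\ref{thm:local}). To state the other results,
put
\begin{equation}\label{eq:gamma}
L:=\|\bla\|_2,\qquad
\gamma:=\max_{0\le c\le\la_1}\Big\{\la_1-c-\sum_{i=2}^n|\la_i-c|\Big\}
\ \ge\ \la_1-\sum_{i=2}^n|\la_i|,
\end{equation}
where $\la_1$ is the largest member of the list.
\begin{enumerate}
\item If $\gamma>0$, no hypothesis on the run is needed. The algorithm stops
at an exact solution from every starting point. With the default initial
margin it takes $O\big(n^3(L/\gamma)^4\log(nL/\gamma)\big)$ iterations. If
$\gamma=0$, it stops or its residual tends to zero
(Theorem~\ref{thm:global}).
\item For every spectrum, surjectivity is weakened to the absence of a
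\emph{nonnegative} matrix in the kernel of $(\rd\Phi)^*$, and convergence is
strengthened to finite termination: an infinite run has no accumulation point
that satisfies the weaker condition (Theorem~\ref{thm:acc}).
\item For fixed $\la_2,\dots,\la_n$, with arbitrary multiplicities, and all
but finitely many $\la_1$, no regularity condition is needed. Every run whose
residual falls below a threshold depending only on $\bla$ terminates
(Theorem~\ref{thm:generic}).
\item If $\gamma\ge0$, every local minimizer of $f$ solves \eqref{eq:phi}
(Theorem~\ref{thm:land}). For every $\kappa<1$ there is an open set of
realizable lists of length six with $\la_1>\kappa\sum_{i\ge2}|\la_i|$ for
which this is false. For these lists the algorithm, with a small initial
margin, fails on an open set of starting points (Theorem~\ref{thm:sharp}).
\end{enumerate}
These results are specific to the SNIEP, whereas the theory in \cite{ZYBJ}
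also covers general maps. They are stated in exact arithmetic, with exact
symmetric eigendecompositions. That lists with $\gamma\ge0$ are realizable
follows from Fiedler's work \cite{F74}. What is new is the guarantee for a
general-purpose iteration, which makes no use of $\gamma$.

Several ingredients come from earlier work. The dogleg curve and its linear
system are those of \cite{ZYBJ}, and the projection step with $\tau=0$ is
Orsi's \cite{O06}. Tightening inequalities in order to solve them in finitely
many steps goes back to Polak, Mayne and Heunis \cite{PM78,MPH81}. Commuting
nonnegative matrices with complementary supports were used by Laffey
\cite{L98}. The closest argument is due to \v{S}migoc \cite{S26}, in her
nonconstructive proof of the symmetric version of Guo's perturbation theorem.
She uses a positive lower bound on the entries to keep the Perron vector
positive, and she bounds the pairing of an exactly commuting nonnegative
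matrix with a dominant spectrum \cite[Lemma 7]{S26}. Our
Lemmas~\ref{lem:pair} and \ref{lem:proj} give a quantitative counterpart that
holds along the iteration, where the matrices do not commute.

We use the following notation. $\SRn$ is the space of real symmetric matrices
with inner product $\langle A,B\rangle=\tr(AB)$, and $\co(n)$ is the
orthogonal group. The Frobenius and spectral norms are $\|\cdot\|_F$ and
$\|\cdot\|_2$. We write $\odot$ for the entrywise product, $[A,B]=AB-BA$,
$\one$ for the vector of ones, and $E=\one\one^T$. Inequalities, maxima and
square roots of matrices are entrywise, and $A_\pm=\max\{\pm A,0\}$.
Throughout, $n\ge2$, $\la_1\ge\dots\ge\la_n$, $\la_1>0$ and
$\la_1\ge|\la_n|$. The last two conditions hold for every nonzero realizable
list.

Section~\ref{sec2} introduces the equation with a margin.
Section~\ref{sec3} gives the method and its convergence analysis.
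Section~\ref{sec4} examines the regularity conditions, and
Section~\ref{sec5} treats local minimizers and sharpness.
Section~\ref{sec6} concludes.

\section{Reformulation}\label{sec2}

Let $\cm(\La):=\{Q\La Q^T : Q\in\co(n)\}$. The solutions of the SNIEP are the
nonnegative matrices in this compact set. For $\tau\ge0$ and $A\in\SRn$ put
\[
N_\tau(A):=(\tau E-A)_+,\qquad d_\tau(A):=\|N_\tau(A)\|_F,\qquad
\nu(A):=d_0(A)=\|A_-\|_F .
\]
Then $A+N_\tau(A)=\max\{A,\tau E\}$ is the projection of $A$ onto the convex
set $\{P\in\SRn:P\ge\tau E\}$, and $d_\tau(A)$ is the distance to this set.
Clearly
\begin{equation}\label{eq:basic}
d_\omega(A)\le d_\tau(A)\le\nu(A)+n\tau\quad(0\le\omega\le\tau),
\qquad\qquad d_\tau(A)\le\tau\ \Longrightarrow\ A\ge0 .
\end{equation}
In place of \eqref{eq:phi} we consider
\begin{equation}\label{eq:phitau}
\Phi_\tau(S,Q):=S\odot S+\tau E-Q\La Q^T=0,\qquad (S,Q)\in\SRn\times\co(n).
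\end{equation}
For $A=Q\La Q^T$, the minimum of $\|\Phi_\tau(S,Q)\|_F$ over $S$ is
$d_\tau(A)$. It is attained at $S=\sqrt{(A-\tau E)_+}$, where
$\Phi_\tau(S,Q)=N_\tau(A)$. By \eqref{eq:basic}, solving \eqref{eq:phitau} to
accuracy $\tau$ solves the SNIEP exactly.

We give $\SRn\times\co(n)$ the metric induced by the Frobenius inner product,
with norm $\|\cdot\|$. The differential of $\Phi_\tau$ does not depend on
$\tau$, and, as in \cite[Section 4.1]{ZYBJ},
\begin{equation}\label{eq:diff}
\begin{aligned}
\rd\Phi(S,Q)[(\Delta S,\Delta Q)]&=2S\odot\Delta S+[A,\Delta Q\,Q^T],\\
(\rd\Phi(S,Q))^*[Z]&=\big(2S\odot Z,\ [A,Z]Q\big).
\end{aligned}
\end{equation}
On $\co(n)$ we use the retraction $\qf(Q+\Delta Q)$, the orthogonal factor of
the QR factorization with positive diagonal \cite{AMS08}. It is smooth and
$\co(n)$ is compact. Hence there is a constant $c_n$ such that
\begin{equation}\label{eq:qf}
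\|\qf(Q+\Delta Q)-Q\|_F\le c_n\|\Delta Q\|_F
\quad\text{for all } Q\in\co(n),\ \Delta Q\in T_Q\co(n).
\end{equation}

\begin{definition}\label{def:mult}
Let $A\in\cm(\La)$. A \emph{multiplier} at $A$ is a matrix $Z\in\SRn$ with
\[
Z\ge0,\qquad \|Z\|_2=1,\qquad [A,Z]=0,\qquad Z\odot A_+=0 .
\]
It is a \emph{Perron multiplier} if, in addition, $u^TZu=1$ for some unit
vector $u$ with $Au=\la_1u$. A solution $A$ is \emph{nondegenerate} if $Z=0$
is the only symmetric matrix with $[A,Z]=0$ and $Z\odot A=0$.
\end{definition}

By \eqref{eq:diff}, $\rd\Phi$ is surjective at a zero $(S,Q)$ of $\Phi$
exactly when $Q\La Q^T$ is nondegenerate. If $S\odot S=A_+$, the multipliers
at $A$ are the normalized nonnegative elements of the kernel of
$(\rd\Phi(S,Q))^*$.

\section{Riemannian inexact Newton dogleg method with margins}\label{sec3}

\subsection{The algorithm}

For $0<\tau\le L/n$ let
\[
\vartheta(\tau):=\frac{n\tau^4}{2L^4}\in(0,1).
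\]

\begin{algo}[Dogleg method with margins]\label{alg}\mbox{}
\begin{description}
\item[\rm Step 0.] Choose $Q_0\in\co(n)$, $\tau_0\in(0,L/n]$ (by default
$\tau_0=L/n$), $\sigma_{\max},\eta_{\max}\in(0,1)$ and an integer $m\ge0$.
Set $A_0:=Q_0\La Q_0^T$ and $k:=0$.

\item[\rm Step 1.] If $A_k\ge0$, return $A_k$. Otherwise set
\[
r_k:=d_{\tau_k}(A_k),\qquad \omega_k:=\min\{\tau_k,\nu(A_k)\},\qquad
S_k:=\sqrt{(A_k-\omega_kE)_+},
\]
and let $F_k:=\Phi_{\omega_k}(S_k,Q_k)$ and $J_k:=\rd\Phi(S_k,Q_k)$.

\item[\rm Step 2.] Let $\sigma_k:=\min\{\sigma_{\max},\|F_k\|_F\}$ and
$\eta_k:=\min\{\eta_{\max},\|F_k\|_F\}$. By the conjugate gradient method find
$Y_k\in\SRn$ with
\begin{equation}\label{eq:cg}
\|J_kJ_k^*[Y_k]+\sigma_kY_k+F_k\|_F\le\eta_k\|F_k\|_F .
\end{equation}
Set $\xi_k^{IN}:=J_k^*[Y_k]$, $g_k:=J_k^*[F_k]$ and
$\xi_k^{CP}:=-\big(\|g_k\|^2/\|J_k[g_k]\|_F^2\big)g_k$, with $\xi_k^{CP}:=0$
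if $g_k=0$.

\item[\rm Step 3.] For $j=0,\dots,m$ do the following, with
$\delta:=2^{-j}\|F_k\|_F^{1/2}$.
\begin{itemize}
\item If $\|\xi_k^{IN}\|\le\delta$, let $(\Delta S,\Delta Q):=\xi_k^{IN}$.
Otherwise let $(\Delta S,\Delta Q)$ be the first point of norm $\delta$ on the
polygonal path through $0$, $\xi_k^{CP}$, $\xi_k^{IN}$.
\item Form $\widetilde Q:=\qf(Q_k+\Delta Q)$ and the trial matrix
$\widetilde A:=\widetilde Q\La\widetilde Q^T$.
\item If $\widetilde A\ge0$, return $\widetilde A$. If
$d_{\tau_k}(\widetilde A)<r_k$, set $B_k:=\widetilde A$ and go to Step 4.
\end{itemize}
If no trial matrix is accepted, set $B_k:=A_k$.

\item[\rm Step 4.] Let the columns of $Q_{k+1}\in\co(n)$ be eigenvectors of
$P_k:=\max\{B_k,\tau_kE\}$, ordered by decreasing eigenvalue. Set
$A_{k+1}:=Q_{k+1}\La Q_{k+1}^T$ and $s_k:=d_{\tau_k}(A_{k+1})$.

\item[\rm Step 5.] If $(1+\vartheta(\tau_k))s_k^2\le r_k^2$, set
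$\tau_{k+1}:=\tau_k$. Otherwise set $\tau_{k+1}:=\tau_k/2$. Increase $k$ by
one and go to Step 1.
\end{description}
\end{algo}

We make three comments on Algorithm~\ref{alg}.
\begin{itemize}
\item We say that iteration $k$ is \emph{executed} if $A_k$ is generated and
has a negative entry. Then $F_k\ne0$ and $\sigma_k,\eta_k>0$. The operator in
\eqref{eq:cg} is therefore positive definite, and \eqref{eq:cg} can be met.
If $g_k\neq0$, then $J_k[g_k]\ne0$, because
$\langle F_k,J_k[g_k]\rangle=\|g_k\|^2$. So every step is defined, and the
algorithm stops only at an exact solution.
\item The linear system has the same form as in \cite{ZYBJ}, so the
preconditioner built there can be used. The main extra work per iteration is
one symmetric eigendecomposition.
\item Some change to the earlier methods is needed for a result about all
starting points. Whenever $\la_n<0$, the point $(\sqrt{\La_+},I)$ is
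stationary for $f$ without being a zero, and $\La$ is a fixed point of the
projection step with $\tau=0$.
\end{itemize}

\subsection{Convergence analysis}

The quantity $\gamma$ enters through the following inequality. The case
$c=0$, $u^TZu=1$ appears in the proof of \cite[Lemma 7]{S26}.

\begin{lemma}\label{lem:pair}
Let $A\in\cm(\La)$, let $u$ be a unit vector with $Au=\la_1u$, and let
$Z\in\SRn$ satisfy $Z\ge0$ and $\|Z\|_2=1$. Then
\[
\langle Z,A\rangle\ge\gamma-\la_1(1-u^TZu).
\]
\end{lemma}

\begin{proof}
Let $c$ attain the maximum in \eqref{eq:gamma}, and let $u,q_2,\dots,q_n$ be
an orthonormal eigenbasis of $A$. Since $\tr Z\ge0$ and $|q_i^TZq_i|\le1$,
\[
\langle Z,A\rangle\ge\langle Z,A-cI\rangle
\ge(\la_1-c)\,u^TZu-\sum_{i\ge2}|\la_i-c|
=\gamma-(\la_1-c)(1-u^TZu).
\]
The claim follows because $c\ge0$ and $u^TZu\le1$.
\end{proof}

The next lemma is the main estimate. If a projection step gains little, then
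the new residual almost commutes with the new iterate, and its quadratic form
is almost maximal at the leading eigenvector of that iterate. The second
property depends on the positive margin.

\begin{lemma}\label{lem:proj}
Let $0<\tau\le L/n$, $B\in\cm(\La)$ and $P=\max\{B,\tau E\}$. Let
$Q\in\co(n)$ consist of eigenvectors of $P$ ordered by decreasing eigenvalue,
and let $u$ be its first column. Put $A=Q\La Q^T$ and $N=N_\tau(A)$. Then
\begin{equation}\label{eq:mono}
d_\tau(A)\le\|P-A\|_F\le d_\tau(B),
\end{equation}
and $h:=\big(d_\tau(B)^2-d_\tau(A)^2\big)^{1/2}$ satisfies
\begin{equation}\label{eq:key}
\|[A,N]\|_F\le2Lh,\qquad \|N\|_2-u^TNu\le\frac{\sqrt2\,L}{\tau}\,h .
\end{equation}
\end{lemma}

\begin{proof}
Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $P$. The Hoffman--Wielandt
inequality \cite{HJ13} gives
\[
\|P-A\|_F^2=\sum_i(p_i-\la_i)^2\le\|P-B\|_F^2=d_\tau(B)^2 .
\]
Since $P\ge\tau E$, this proves \eqref{eq:mono}.

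Put $D:=A+N-P$. The matrix $A+N$ is the projection of $A$ onto a convex set
that contains $P$. Hence $\|D\|_F^2+\|N\|_F^2\le\|P-A\|_F^2$, and so
$\|D\|_F\le h$. Now $N=(P-A)+D$, and $P-A$ commutes with $A$. Thus
$[A,N]=[A,D]$, which gives the first inequality in \eqref{eq:key}.

The matrix $P$ is positive, so by the Perron--Frobenius theorem we may choose
the sign of $u$ so that $u>0$. From $0<P\le B_++\tau E$ we get
$p_1\le\|P\|_F\le L+n\tau\le2L$. Also
$p_1u=Pu\ge\tau(\one^Tu)\one\ge\tau\one$. Therefore
\[
u\ge\frac{\tau}{2L}\,\one .
\]
Since $N\ge0$, there is a unit vector $v\ge0$ with $Nv=\|N\|_2v$. As
$\one^Tv\ge1$, we have $v^Tu\ge\tau/(2L)$.

Let $\alpha:=u^TNu$. Because $u$ is an eigenvector of $P-A$, we have
$Nu-\alpha u=(I-uu^T)Du$. In an orthonormal basis that begins with $u$, this
vector forms the off-diagonal part of both the first row and the first column
of $D$. Its norm is therefore at most $\|D\|_F/\sqrt2$. Consequently
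\[
\frac{\tau}{2L}\big(\|N\|_2-\alpha\big)\le\big(\|N\|_2-\alpha\big)v^Tu
=v^T(Nu-\alpha u)\le\frac{h}{\sqrt2}. \qedhere
\]
\end{proof}

We next record the monotonicity of the residual, a bound on the steps, and a
bound on the number of iterations with a large margin.

\begin{lemma}\label{lem:run}
The executed iterations of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item[\rm(i)] $\tau_k<r_k\le2L$, and $r_{k+1}\le s_k\le r_k$ whenever these
numbers are defined.
\item[\rm(ii)] All trial matrices of iteration $k$, and $A_{k+1}$, lie within
Frobenius distance $C_0\sqrt{r_k}$ of $A_k$, where $C_0:=2c_nL+2\sqrt{2L}$.
\item[\rm(iii)] For $0<t\le\tau_0$, the number of executed iterations with
$\tau_k\ge t$ is at most
\[
\frac{10L^4}{nt^4}\ln\frac{2L}{t}.
\]
In particular, $\tau_k\to0$ in an infinite run.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:basic}, $r_k>\tau_k$, $r_0\le L+n\tau_0\le2L$ and
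$r_{k+1}\le s_k$. By \eqref{eq:mono} and Step 3,
$s_k\le d_{\tau_k}(B_k)\le r_k$.

(ii) Every trial step has norm at most $\|F_k\|_F^{1/2}\le\sqrt{r_k}$. By
\eqref{eq:qf},
\[
\|\widetilde A-A_k\|_F\le2L\|\widetilde Q-Q_k\|_F\le2c_nL\sqrt{r_k}.
\]
By \eqref{eq:mono},
$\|A_{k+1}-B_k\|_F\le\|A_{k+1}-P_k\|_F+\|P_k-B_k\|_F\le2r_k
\le2\sqrt{2L}\sqrt{r_k}$.

(iii) Suppose that iterations $k,\dots,k+j$ are executed with the same margin
$\tau$. By Step 5 and (i),
$\tau^2<r_{k+j}^2\le(1+\vartheta(\tau))^{-j}\,4L^2$. Since
$\ln(1+\vartheta)\ge\vartheta/2$ on $[0,1]$ and $\tau\le L/n$,
\[
j+1\le1+\frac{8L^4}{n\tau^4}\ln\frac{2L}{\tau}
\le\frac{9L^4}{n\tau^4}\ln\frac{2L}{\tau}.
\]
Now sum over the values $\tau=2^{-i}\tau_0\ge t$, using
$9\sum_{i\ge0}16^{-i}<10$.
\end{proof}

The margin is halved only if the normalized residual nearly satisfies the
conditions for a Perron multiplier.

\begin{lemma}\label{lem:halve}
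Suppose that $\tau_{k+1}=\tau_k/2$. Then $N:=N_{\tau_k}(A_{k+1})\neq0$. The
matrix $Z_k:=N/\|N\|_2$ and the first column $u_k$ of $Q_{k+1}$ satisfy
\begin{equation}\label{eq:halve}
\|[A_{k+1},Z_k]\|_F\le\sqrt2\,\tau_k,\qquad
1-u_k^TZ_ku_k<\frac{n\tau_k}{L},\qquad s_k<2n\tau_k-\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau_k$ and $\rho=\|N\|_2$. The test in Step 5 fails, so
$s_k=\|N\|_F>0$. Apply Lemma~\ref{lem:proj} with $B=B_k$. Since
$s_k^2\le n\rho^2$,
\[
h^2\le r_k^2-s_k^2<\vartheta(\tau)s_k^2\le\frac{n^2\tau^4}{2L^4}\rho^2 .
\]
Inserting this into \eqref{eq:key} and using $n\tau\le L$ gives the first two
inequalities. Lemma~\ref{lem:pair} and $\la_1\le L$ then yield
$\langle Z_k,A_{k+1}\rangle>\gamma-n\tau$. On the other hand, $A_{k+1}$
agrees with $\tau E-N$ on the support of $N$, and $\rho\le s_k$. Hence
\[
\langle Z_k,A_{k+1}\rangle=\tau\,\one^TZ_k\one-\frac{s_k^2}{\rho}
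\le n\tau-s_k .
\]
The two bounds together give the third inequality.
\end{proof}

We can now prove the global result. For $0<\epsilon\le4L$ put
\[
K(\epsilon):=\Big\lceil2560\,n^3\Big(\frac L\epsilon\Big)^4
\ln\frac{8nL}{\epsilon}\Big\rceil .
\]

\begin{theorem}\label{thm:global}
Let $Q_0\in\co(n)$ be arbitrary and let $0<\epsilon\le4n\tau_0$. Every
executed iteration of Algorithm~\ref{alg} with index $k\ge K(\epsilon)$
satisfies
\begin{equation}\label{eq:global}
\nu(A_k)\le r_k<\epsilon-\gamma .
\end{equation}
In particular:
\begin{enumerate}
\item[\rm(i)] If $\gamma>0$, for example if $\la_1>\sum_{i\ge2}|\la_i|$, then
the algorithm returns an exact solution of the SNIEP after at most
$K(\min\{\gamma,4n\tau_0\})$ iterations. For $\tau_0=L/n$ this bound is
$K(\gamma)$.
\item[\rm(ii)] If $\gamma=0$, then after $K(\epsilon)$ iterations the
algorithm has returned a solution or has reached a matrix with spectrum $\bla$
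whose negative part has Frobenius norm less than $\epsilon$. Every
accumulation point of an infinite run is a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t:=\epsilon/(4n)\le\tau_0$. By Lemma~\ref{lem:run}(iii), at most
$K(\epsilon)$ executed iterations have margin at least $t$. If iteration
$k\ge K(\epsilon)$ is executed, then $k+1$ iterations have been executed, so
$\tau_k<t$. Hence the margin was halved at some index $j<k$ with $\tau_j<2t$.
Lemmas~\ref{lem:run}(i) and \ref{lem:halve} give
\[
r_k\le s_j<2n\tau_j-\gamma<\epsilon-\gamma .
\]
This proves \eqref{eq:global} and (ii). If $\gamma>0$, take
$\epsilon=\min\{\gamma,4n\tau_0\}$. Then \eqref{eq:global} is impossible, so
iteration $K(\epsilon)$ is not executed. Finally, $\gamma\le L<4n\tau_0$ when
$\tau_0=L/n$.
\end{proof}

\begin{remark}
If $\la_2\le0$, then $\gamma=\sum_i\la_i$. So Theorem~\ref{thm:global} covers
all realizable lists with a single positive member (the Sule\u{\i}manova
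lists), with finite termination when the trace is positive.

It also covers two of the three test families in \cite[Section 5]{ZYBJ}. The
list $(5,0,-2,-2)$ has $\gamma=1$. For the spectrum of $XX^T$, where
$X\in\R^{n\times p}$ has independent entries uniform on $[0,1]$, we have
\[
\la_1\ge\frac{1}{np}\Big(\sum_{i,j}X_{ij}\Big)^2,\qquad
\gamma\ge2\la_1-\|X\|_F^2,\qquad L\le\|X\|_F^2 .
\]
The entries have mean $1/2$ and second moment $1/3$. By the law of large
numbers, $\gamma\ge L/3$ with probability tending to one as $np\to\infty$. We
make no such claim for the remaining family, the spectra of dense random
matrices.
\end{remark}

The next theorem needs no assumption on $\gamma$. The proof of its first part
adapts the usual capture argument for transversal alternating projections
\cite{LLM09}.

\begin{theorem}\label{thm:acc}
Suppose that Algorithm~\ref{alg} does not terminate. Then
\begin{enumerate}
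\item[\rm(i)] every accumulation point of $\{A_k\}$ has a multiplier;
\item[\rm(ii)] some accumulation point of $\{A_k\}$ has a Perron multiplier.
\end{enumerate}
In particular, $\rd\Phi$ is not surjective at any accumulation point of
$\{(S_k,Q_k)\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}(iii), $\tau_k\to0$. We use the following observation
twice. If $A\to\bar A$ and $\tau\to0$, then $N_\tau(A)$ eventually vanishes
wherever $\bar A$ is positive. Hence every limit $Z$ of the matrices
$N_\tau(A)/\|N_\tau(A)\|_2$ satisfies $Z\ge0$, $\|Z\|_2=1$ and
$Z\odot\bar A_+=0$.

(ii) The margin is halved infinitely often. Along a subsequence of these
indices, $(A_{k+1},Z_k,u_k)$ converges to some $(\bar A,Z,u)$. By the
observation and \eqref{eq:halve}, $Z$ is a Perron multiplier at $\bar A$.

(i) Let $\bar A$ be an accumulation point without a multiplier. There are
$\beta,R>0$ such that
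\begin{equation}\label{eq:slope}
\|[A,N_\tau(A)]\|_F\ge\beta\,d_\tau(A)\quad\text{for } A\in\cm(\La),\
\|A-\bar A\|_F\le R,\ 0<\tau\le R,
\end{equation}
since otherwise the observation would produce a multiplier at $\bar A$. Put
$q:=(1+\beta^2/(4L^2))^{-1/2}<1$. Choose $k_0$ such that $\tau_k\le R$ and
$\vartheta(\tau_k)\le\beta^2/(4L^2)$ for $k\ge k_0$. If $k\ge k_0$ and
$\|A_{k+1}-\bar A\|_F\le R$, then \eqref{eq:key} and \eqref{eq:slope} give
$r_k^2-s_k^2\ge\beta^2s_k^2/(4L^2)$, and therefore
\begin{equation}\label{eq:contract}
\tau_{k+1}=\tau_k,\qquad r_{k+1}\le q\,r_k .
\end{equation}
This happens infinitely often, so the nonincreasing sequence $\{r_k\}$ tends
to zero. Fix $k\ge k_0$ with
\[
\|A_k-\bar A\|_F\le\frac R2,\qquad\frac{C_0\sqrt{r_k}}{1-\sqrt q}\le\frac R2 .
\]
If $r_{k+i}\le q^ir_k$ for $0\le i\le j$, then Lemma~\ref{lem:run}(ii) gives
$\|A_{k+j+1}-\bar A\|_F\le R$, so \eqref{eq:contract} holds at index $k+j$. By
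induction the margin is constant from index $k$ on. This contradicts
$\tau_k\to0$.

Finally, $\omega_k\to0$. So every accumulation point $(\bar S,\bar Q)$
satisfies $\bar S\odot\bar S=(\bar Q\La\bar Q^T)_+$, and the multiplier from
(i) lies in the kernel of $(\rd\Phi(\bar S,\bar Q))^*$.
\end{proof}

So far the decrease has come from the projection step. The dogleg step
provides the speed near a nondegenerate solution: the residual decreases
quadratically until one Newton step produces an exact solution.

\begin{theorem}\label{thm:local}
Let $\bar A$ be a nondegenerate solution. There are a neighborhood $U$ of
$\bar A$ and a constant $C$, both independent of $Q_0$ and $\tau_0$, with the
following property. If iteration $k$ is executed and $A_k\in U$, then either
it returns a solution in Step 3, or
\[
\tau_{k+1}=\tau_k\quad\text{and}\quad d_{\tau_k}(A_{k+1})\le Cr_k^2 .
\]
It returns a solution whenever $C\nu(A_k)^2\le\tau_k$.
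\end{theorem}

\begin{proof}
Write $\nu_k=\nu(A_k)$. We have $\omega_k\le\nu_k\le\|A_k-\bar A\|_F$, and
$\|F_k\|_F\le(n+1)\nu_k$ by \eqref{eq:basic}. By \eqref{eq:diff},
\[
\|J_k^*[Z]\|^2=4\big\langle(A_k-\omega_kE)_+,Z\odot Z\big\rangle
+\|[A_k,Z]\|_F^2 .
\]
This quadratic form in $Z$ depends continuously on $(A_k,\omega_k)$, and it is
positive definite at $(\bar A,0)$. For small $U$, the eigenvalues of
$J_kJ_k^*$ therefore lie in a fixed interval $[\beta,\beta']$ with $\beta>0$.
From \eqref{eq:cg} we obtain
\[
\|Y_k\|_F\le\frac2\beta\|F_k\|_F,\qquad
\|\xi_k^{IN}\|\le\frac{2\sqrt{\beta'}}{\beta}\|F_k\|_F,\qquad
\|F_k+J_k[\xi_k^{IN}]\|_F\le\Big(1+\frac2\beta\Big)\|F_k\|_F^2 .
\]
After shrinking $U$ we have $\|\xi_k^{IN}\|\le\|F_k\|_F^{1/2}\le1$, so the
first trial step is $(\Delta S,\Delta Q)=\xi_k^{IN}$. The error of the linear
model is the sum of $\Delta S\odot\Delta S$ and a term of order
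$\|\Delta Q\|_F^2$, uniformly on the compact group $\co(n)$. Hence, with a
constant $C_1$ and $C:=(n+1)^2C_1$, the first trial matrix satisfies
\[
d_{\omega_k}(\widetilde A)\le\|\Phi_{\omega_k}(S_k+\Delta S,\widetilde Q)\|_F
\le C_1\|F_k\|_F^2\le C\nu_k^2 .
\]
Shrink $U$ again so that $C\nu_k\le1$. If $C\nu_k^2\le\tau_k$, then
$d_{\omega_k}(\widetilde A)\le\min\{\tau_k,\nu_k\}=\omega_k$, and
$\widetilde A\ge0$ by \eqref{eq:basic}.

If $\widetilde A$ has a negative entry, it follows that
$\tau_k<C\nu_k^2\le\nu_k$. Then $\omega_k=\tau_k$ and $\|F_k\|_F=r_k$, so
$d_{\tau_k}(\widetilde A)\le C_1r_k^2\le r_k/(n+1)$. The trial matrix is
accepted. By \eqref{eq:mono}, $s_k$ satisfies the same bounds, so the test in
Step 5 holds.
\end{proof}

\section{Regularity conditions}\label{sec4}

\subsection{Surjectivity and the local error bound}

The map $\Phi$ has a \emph{local error bound} at a zero $\bar x$ if
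$\mathrm{dist}(x,\Phi^{-1}(0))=O(\|\Phi(x)\|_F)$ for $x$ near $\bar x$. This
is the hypothesis for quadratic convergence in \cite{AOT,FY05,YF01}.

\begin{proposition}\label{prop:eb}
The map $\Phi$ has a local error bound at a zero $(\bar S,\bar Q)$ if and only
if $\rd\Phi(\bar S,\bar Q)$ is surjective.
\end{proposition}

\begin{proof}
Surjectivity implies the error bound by the submersion theorem. Conversely,
suppose that the error bound holds and that some symmetric $Z\ne0$ satisfies
$\bar S\odot Z=0$ and $[\bar A,Z]=0$, where $\bar A=\bar Q\La\bar Q^T$. Pick
$(i,j)$ with $Z_{ij}\ne0$. Let $H$ have ones in positions $(i,j)$ and $(j,i)$
and zeros elsewhere. Then $\Phi(\bar S+sH,\bar Q)=s^2H$. So, as $s\to0$, there
are zeros $(S,Q)$ of $\Phi$ with $S=\bar S+sH+O(s^2)$ and $Q=\bar Q+O(s^2)$.
Since $\bar S$ vanishes on the support of $Z$,
\[
\langle Z,S\odot S\rangle=s^2\langle Z,H\rangle+O(s^3),\qquad
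\langle Z,H\rangle\neq0 .
\]
The function $Q\mapsto\langle Z,Q\La Q^T\rangle$ on $\co(n)$ vanishes at
$\bar Q$. So does its differential, because $[\bar A,Z]=0$. Thus
$\langle Z,Q\La Q^T\rangle=O(s^4)$, which contradicts $S\odot S=Q\La Q^T$.
\end{proof}

The absence of multipliers is strictly weaker than these two conditions.

\begin{example}
The matrix
\[
A=\begin{bmatrix}0&0&1\\0&0&1\\1&1&1\end{bmatrix}
\]
has spectrum $(2,0,-1)$. A symmetric $Z$ with $Z\odot A=0$ is supported in the
leading $2\times2$ block. It commutes with $A$ exactly when its columns sum to
zero, that is, when it is a multiple of $ww^T$ with $w=(1,-1,0)^T$. Hence
surjectivity and the error bound both fail at $A$, but $A$ has no multiplier.
\end{example}

\subsection{Exceptional Perron roots}

Multipliers can persist for all values of $\la_1$. For example, $\diag(0,1)$
is a multiplier at $\diag(\la_1,0)$. We now show that Perron multipliers at
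solutions cannot persist. The argument is of semialgebraic Sard type, as in
the generic transversality theorem of \cite{DIL15}, but only the single number
$\la_1$ is varied.

\begin{theorem}\label{thm:generic}
Fix $\la_2\ge\dots\ge\la_n$ and put $\mu:=\max_{i\ge2}|\la_i|$. For all but
finitely many $\la_1>\mu$ the following statements hold.
\begin{enumerate}
\item[\rm(i)] No solution of the SNIEP has a Perron multiplier.
\item[\rm(ii)] There is $\epsilon_*>0$, depending only on $\bla$, such that
every run of Algorithm~\ref{alg} in which some $r_k<\epsilon_*$ returns an
exact solution after finitely many iterations.
\end{enumerate}
For these $\la_1$, the algorithm terminates whenever
$\nu(A_0)+n\tau_0<\epsilon_*$, and an infinite run cannot accumulate at any
solution, degenerate or not.
\end{theorem}

\begin{proof}
(i) Put $\La(t):=\diag(t,\la_2,\dots,\la_n)$. Let $W$ be the set of triples
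$(t,Q,Z)$ such that $t>\mu$, $Q\in\co(n)$, the matrix $Q\La(t)Q^T$ is
nonnegative, and $Z$ is a Perron multiplier at it. This set is semialgebraic.
We use three standard facts \cite{vdD98}. The projection of $W$ to the
$t$-axis is a finite union of points and intervals. The projection has a
semialgebraic section. A semialgebraic function of one variable is
differentiable outside a finite set.

Suppose that the projection is infinite. Then there is a curve
$(t,Q(t),Z(t))\in W$, defined on an open interval and differentiable at some
point $t_0$ of it. Put $A(t):=Q(t)\La(t)Q(t)^T$ and $Z:=Z(t_0)$. The function
$\psi(t):=\langle Z,A(t)\rangle$ is nonnegative and vanishes at $t_0$. Hence
$\psi'(t_0)=0$.

Let $u$ be the first column of $Q(t_0)$ and let $\Omega:=Q'(t_0)Q(t_0)^T$.
Then $A'(t_0)=[\Omega,A(t_0)]+uu^T$. The eigenvalue $t_0$ of $A(t_0)$ is
simple, so the definition of a Perron multiplier gives $u^TZu=1$. Therefore
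\[
\psi'(t_0)=\tr\big(\Omega\,[A(t_0),Z]\big)+u^TZu=1,
\]
which is a contradiction.

(ii) The matrices in $\cm(\La)$ that have a Perron multiplier form a compact
set, and by (i) $\nu$ is positive on it. Choose $\epsilon_*>0$ with
$\nu\ge\epsilon_*$ on this set. In an infinite run we have $\tau_k\to0$, so by
\eqref{eq:basic} the sequence $\nu(A_k)$ and the nonincreasing sequence $r_k$
have the same limit. By Theorem~\ref{thm:acc}(ii) this limit is at least
$\epsilon_*$. This proves (ii) and the final assertions.
\end{proof}

Exceptional values do occur in (i). If $\bla$ is realizable and
$\sum_i\la_i=0$, then $Z=I$ is a Perron multiplier at every solution.

\section{Local minimizers and sharpness}\label{sec5}

In this section we return to the merit function $f=\frac12\|\Phi\|_F^2$ of
\cite{ZYBJ}, which has no margin. A local minimizer is \emph{spurious} if $f$
is positive there.

\subsection{Absence of spurious local minimizers}

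\begin{theorem}\label{thm:land}
Let $(S,Q)$ be a spurious local minimizer of $f$, and put $A=Q\La Q^T$. Then
$A_-/\|A_-\|_2$ is a Perron multiplier at $A$, and
$\|\Phi(S,Q)\|_F\le-\gamma$. In particular, if $\gamma\ge0$, every local
minimizer of $f$ solves \eqref{eq:phi}.
\end{theorem}

\begin{proof}
Put $P:=A_+$ and $N:=A_-$. Every local minimizer of the scalar function
$s\mapsto(s^2-a)^2$ satisfies $s^2=\max\{a,0\}$. Hence $S\odot S=P$ and
$\Phi(S,Q)=N\ne0$. For orthogonal $G$ near $I$ there is a symmetric $S'$ near
$S$ with $S'\odot S'=(GAG^T)_+$. Thus
\begin{equation}\label{eq:locmin}
\|N\|_F\le\nu(GAG^T)\le\|P-GAG^T\|_F\quad\text{for $G$ near $I$}.
\end{equation}
The right-hand side is therefore locally minimal at $G=I$. Differentiating its
square gives $[A,P]=0$. So $A$, $P$ and $N$ commute.

Split $P+N$ into irreducible diagonal blocks, counting every $1\times1$ block
as irreducible. The matrices $A$, $P$, $N$ are block diagonal for the same
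partition. Within a block, the Perron vector of $P+N$ belongs to a simple
eigenvalue, so it is an eigenvector of the blocks of $P$ and $N$. Since it is
positive, the corresponding eigenvalues are the spectral radii of these
blocks. We normalize these vectors and extend them by zeros.

For a common unit eigenvector $x$, let $\alpha_x,\pi_x,\rho_x$ be its
eigenvalues for $A,P,N$. If $u$ and $x$ are orthonormal common eigenvectors,
a rotation by the angle $\theta$ in their plane turns $A$ into
\begin{equation}\label{eq:rot}
A(\theta)=A+(\alpha_u-\alpha_x)\big(\sin\theta\cos\theta\,(ux^T+xu^T)
+\sin^2\theta\,(xx^T-uu^T)\big).
\end{equation}

Choose a block in which $A$ has the eigenvalue $\la_1$, and let $u$ be its
Perron vector. We claim that $\alpha_u=\la_1$. Suppose not, and take a common
unit eigenvector $x$, supported in the same block, with $\alpha_x=\la_1$. Then
$x\perp u$ and $\pi_x\le\pi_u$. Since $\|A(\theta)\|_F=\|A\|_F$,
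\[
\|P-A(\theta)\|_F^2=\|N\|_F^2
+2\sin^2\theta\,(\alpha_u-\alpha_x)(\pi_u-\pi_x)\le\|N\|_F^2 .
\]
By \eqref{eq:locmin}, equality holds for small $|\theta|$. Thus $\pi_x=\pi_u$,
and $A(\theta)_+=P$ by uniqueness of the projection. If $N_{ij}=0$, it follows
that $A(\theta)_{ij}\le P_{ij}=A_{ij}$ for small $\theta$ of either sign.
Differentiating at $\theta=0$ gives
\begin{equation}\label{eq:sign}
u_ix_j+x_iu_j=0\quad\text{whenever } N_{ij}=0 .
\end{equation}
In particular this holds on the support of $P$. For $i$ in the block we get
$(Px)_i=-(x_i/u_i)(Pu)_i=-\pi_ux_i$. Hence $\pi_u=\pi_x=-\pi_u$, and $P$
vanishes on the block. The block of $N$ is then irreducible and equal to the
block of $-A$. It has the eigenvalue $-\la_1$ and spectral radius $\la_1$. By
\eqref{eq:sign}, $N_{ii}>0$ whenever $x_i\ne0$, so this block is primitive.
A primitive matrix cannot have the negative of its spectral radius as an
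eigenvalue. This contradiction proves the claim.

Now let $v$ be the Perron vector of a block with $\rho_v=\|N\|_2$. Suppose
that both $\alpha_v<\la_1$ and $\rho_u<\rho_v$. Then $u$ and $v$ belong to
different blocks. Use \eqref{eq:rot} with $x=v$ and small $\theta>0$, and put
$b:=\la_1-\alpha_v>0$. The matrix $P+b\sin\theta\cos\theta\,(uv^T+vu^T)$ is
nonnegative. Therefore
\begin{align*}
\nu(A(\theta))^2&\le\|N-b\sin^2\theta\,(vv^T-uu^T)\|_F^2\\
&=\|N\|_F^2-2b(\rho_v-\rho_u)\sin^2\theta+2b^2\sin^4\theta<\|N\|_F^2,
\end{align*}
contrary to \eqref{eq:locmin}. So one of $u$ and $v$ is an eigenvector both of
$A$ for $\la_1$ and of $N$ for $\|N\|_2$. Hence $Z:=N/\|N\|_2$ is a Perron
multiplier. Finally, Lemma~\ref{lem:pair} gives
\[
\gamma\le\langle Z,A\rangle=-\|N\|_F^2/\|N\|_2\le-\|N\|_F . \qedhere
\]
\end{proof}

\subsection{Sharpness of the dominance condition}

We first construct an isolated solution that disappears when one eigenvalue is
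decreased. Fix $0<\varepsilon<1/2$. For $0\le t\le1/4$ put
\[
\bla^{(t)}:=\big(1,\ (2-t)\varepsilon,\ \tfrac32\varepsilon,\ -\varepsilon,\
-\varepsilon,\ -1\big),\qquad
A_*:=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus
\varepsilon\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}\oplus
\big[\tfrac32\varepsilon\big].
\]
The matrix $A_*$ has spectrum $\bla^{(0)}$.

\begin{lemma}\label{lem:rigid}
There is $R>0$ with the following property. If a symmetric nonnegative matrix
$A$ with $\|A-A_*\|_F\le2R$ has spectrum $\bla^{(t)}$ for some $t\in[0,1/4]$,
then $t=0$ and $A=A_*$.
\end{lemma}

\begin{proof}
The irreducible block of $A$ that has the eigenvalue $-1$ has spectral radius
$1$. By the Perron--Frobenius theorem its spectrum is symmetric about zero.
The only members of $\bla^{(t)}$ whose negatives also occur are $\pm1$, so
this block is $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. All
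other entries of $A$ are at most $2\varepsilon<1$. For small $R$ the block
therefore occupies the first two indices. Write the remaining $4\times4$ block
as $\varepsilon A'$.

The matrix $A'+I$ has eigenvalues $3-t,\frac52,0,0$, so it is the Gram matrix
of four vectors $z_1,\dots,z_4\in\R^2$. Choose coordinates with $z_4=(0,w)^T$,
$w>0$, and write $z_i=(x_i,y_i)^T$ for $i\le3$. Nonnegativity of $A'$ gives
\[
y_i=A'_{i4}/w\ge0,\qquad x_i^2+y_i^2\ge1 .
\]
As $R\to0$ we have $y_i\to0$ and $x_ix_j\to1$ for $i,j\le3$. For small $R$ we
may thus assume, after a reflection, that $x_i>0$ and $0.9\le x_i^2\le1.1$.

Put $a:=\sum_{i\le3}x_i^2$ and $y:=\sum_{i\le3}y_i^2$. Then $3-a\le y$ and
$0.2\le a-\frac52\le0.8$. The $2\times2$ matrix $\sum_{i\le4}z_iz_i^T$ has
eigenvalues $3-t$ and $\frac52$, and its first row is $(a,\sum_ix_iy_i)$.
Evaluating its characteristic polynomial at $a$, we obtain
\[
0.9\,y\le\Big(\sum_{i\le3}x_iy_i\Big)^2=(3-t-a)\big(a-\tfrac52\big)
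\le0.8\,(y-t).
\]
In the last step we used $3-t-a\ge0$, which follows from the equality. Hence
$y=t=0$ and $a=3$. This forces $x_i=1$ for $i\le3$, and the trace gives
$w^2=\frac52$. So $A=A_*$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\kappa\in(0,1)$ there is a nonempty open set of lists
$\bla\in\R^6$ with the following properties.
\begin{enumerate}
\item[\rm(i)] The list $\bla$ is the spectrum of a positive symmetric matrix,
and $\la_1>\kappa\sum_{i\ge2}|\la_i|$.
\item[\rm(ii)] The function $f$ has a spurious local minimizer.
\item[\rm(iii)] For all $Q_0$ in a nonempty open subset of $\co(6)$ and all
sufficiently small $\tau_0$, Algorithm~\ref{alg} does not terminate and
$\inf_k\nu(A_k)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1/2)$ with $\kappa(1+\frac{11}2\varepsilon)<1$, and
take $R$ from Lemma~\ref{lem:rigid}. In $\mathbb{SR}^{6\times6}$ let
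\[
\mathcal B:=\{A:\|A-A_*\|_F\le2R\},\qquad
\mathcal H:=\{A\in\mathcal B:\|A-A_*\|_F\ge R\}.
\]
Write $\bla(A)$ for the ordered spectrum of $A$. By Lemma~\ref{lem:rigid}, the
continuous function $\nu(A)+\|\bla(A)-\bla^{(0)}\|_2$ is positive on the
compact set $\mathcal H$. Choose $0<\zeta<\min\{R,1\}$ such that this function
exceeds $3\zeta$ on $\mathcal H$, and such that $C_0\sqrt{2\zeta}\le R$
whenever $L\le\|\bla^{(0)}\|_2+1$. Fix $t\in(0,1/4]$ with
$\varepsilon t<\zeta$.

The spectra of the nonnegative matrices in $\mathcal B$ form a compact set,
which by Lemma~\ref{lem:rigid} does not contain $\bla^{(t)}$. So $\bla^{(t)}$
has an open neighborhood $V$, disjoint from this set, on which
$\|\bla-\bla^{(0)}\|_2<\zeta$ and $\la_1>\kappa\sum_{i\ge2}|\la_i|$.

A pair $(a,b)$ with $a\ge|b|$ is realized by
$\frac12\left[\begin{smallmatrix}a+b&a-b\\a-b&a+b\end{smallmatrix}\right]$.
The list $\bla^{(t)}$ is the union of the pairs $(1,-1)$,
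$((2-t)\varepsilon,-\varepsilon)$ and $(\frac32\varepsilon,-\varepsilon)$, so
it is realizable. Adding a small positive multiple of $E$ to a realization
gives a positive matrix with spectrum in $V$. If we keep its eigenvectors and
perturb its eigenvalues slightly, it stays positive. Hence $V$ contains a
nonempty open set of strictly decreasing lists that satisfy (i). Let $\bla$ be
one of them.

On the compact set $\cm(\La)\cap\mathcal B$ the function $\nu$ is positive,
and on $\cm(\La)\cap\mathcal H$ it exceeds $2\zeta$. Write
$A_*=Q_*\diag(\bla^{(0)})Q_*^T$. Then
$\nu(Q_*\La Q_*^T)\le\|Q_*\La Q_*^T-A_*\|_F<\zeta$. So $\nu$ attains its
positive minimum over $\cm(\La)\cap\mathcal B$ at some $A=Q\La Q^T$ with
$\|A-A_*\|_F<R$. The point $(\sqrt{A_+},Q)$ is a spurious local minimizer of
$f$. This proves (ii).

For (iii), let $\|A_0-A_*\|_F<\zeta$ and $6\tau_0\le\zeta$. Then
$r_k\le r_0\le2\zeta$ throughout the run. Suppose that $\|A_k-A_*\|_F<R$. By
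Lemma~\ref{lem:run}(ii), all trial matrices of iteration $k$ and the matrix
$A_{k+1}$ lie in $\mathcal B$, so none of them is nonnegative. Moreover
$\nu(A_{k+1})\le s_k\le2\zeta$, so $A_{k+1}\notin\mathcal H$, that is,
$\|A_{k+1}-A_*\|_F<R$. By induction the run is infinite and stays in
$\cm(\La)\cap\mathcal B$, where $\nu$ has a positive minimum.
\end{proof}

\section{Concluding remarks}\label{sec6}

We have added a margin and a projection step to the Riemannian dogleg method
for the SNIEP. When $\la_1>\sum_{i\ge2}|\la_i|$, the modified method finds an
exact solution from every starting point and for every initial margin, with an
explicit bound on the number of iterations. The constant $1$ in this condition
cannot be replaced by a smaller constant valid for all $n$. For the remaining
spectra, a sufficiently small residual guarantees termination, apart from
finitely many Perron roots for each choice of the other eigenvalues.

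The iteration bound uses only the decrease produced by the projection step,
and we do not claim that its exponents are optimal. We have not tested the
method numerically. Two questions remain open: whether a variant terminates
finitely for spectra of trace zero, and whether the spectra of dense random
nonnegative matrices admit spurious local minimizers.

\end{document}
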